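# Common Information and the Limit of Error Rate Control in Conditional Feature Screening

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Data-driven thresholds can control the error rate of marginal feature screening without knowledge of the joint distribution of the predictors. We determine how far this is possible when a discovery must mean that a predictor matters given all the others. Validity is required for every predictor distribution and for regressions on at most $s$ of the $p$ predictors. We show that, from $n$ observations, a group of active predictors can be told apart from an inactive group if $nC\ge(1+\delta)s\log p$, and cannot if $nC\le(1-\delta)s\log p$. Here $C$ is Wyner's common information between the group and the response, given the remaining predictors. The result is proved for categorical data with a flexible class of links of limited entropy, and for Gaussian linear models. It assumes $\log p\ge(\log n)^3$, $\sqrt{n\log p}\ll s\log p\lesssim n$, and a nondegenerate true distribution whose active predictors are few and have few neighbors. The converse also uses the presence of many nearly independent inactive predictors. The limit is attained by an exhaustive-search threshold that applies to any screening statistic and controls the false discovery rate in finite samples. In the linear model, the boundary is a partial correlation of $\tanh(s\log p/n)$.

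**KEYWORDS:** Common information; Conditional independence; False discovery rate; Feature screening; Per family error rate.

## 1. Introduction

Studies in genetics, imaging and finance routinely record far more predictors than subjects. Given $n$ independent observations of a response $Y$ and predictors $\mathbf X=(X_1,\ldots,X_p)^\top$, feature screening (Fan and Lv 2008) computes a utility $\widehat\omega_j$ for each predictor and keeps

$$\mathcal S(t)=\{j:\widehat\omega_j\ge t\}.\tag{1}$$

Guo et al. (2023) showed how to choose $t$ so that the false discovery rate (FDR) or the per family error rate (PFER) is asymptotically controlled. Their rule does not need the joint distribution of $\mathbf X$, which is seldom available when $p$ is very large. Its guarantee, however, concerns marginal association. They left open the extension to predictors that act only jointly with others, and to interactions. For both questions the natural target is the *active set*

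$$\mathcal A=\{j:\ Y\text{ and }X_j\text{ are dependent given }\mathbf X_{-j}\}.$$

Existing methods for this target need extra information. Model-X knockoffs (Candès et al. 2018) use the distribution of $\mathbf X$. The debiased Lasso procedure of Javanmard and Javadi (2019) assumes sparsity $o\{\sqrt n/(\log p)^2\}$. Data splitting in high-dimensional regression (Dai et al. 2023) relies on a first stage that retains all active predictors. Some restriction is unavoidable, because conditional independence cannot be tested in complete generality (Shah and Peters 2020).

The usual restriction is that at most $s$ predictors are active. In linear models with unknown design, inference on a coefficient then meets a barrier of order $s\log p/n$ (Cai and Guo 2017). See Ren et al. (2015) for precision matrices and Xie and Huang (2026) for general linear functionals. These results give orders of magnitude in Gaussian models. When the design distribution and the regression model are known, limits of support recovery are expressed through mutual information (Scarlett and Cevher 2017). Neither line of work identifies the measure of dependence that decides what can be discovered when the predictor distribution and the link are both unknown.

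We show that, in the regime described in the abstract, this measure is the common information of Wyner (1975). It is the least information that a variable $U$ must carry about a pair in order to make the pair conditionally independent. Let $C(J)$ be the common information of $\mathbf X_J$ and $Y$ given $\mathbf X_{-J}$. Under Conditions 1–3 below, the boundary for a group $J\subseteq\mathcal A$ is

$$n\,C(J)=s\log p.\tag{2}$$

Above it, one procedure establishes, for all such groups at once, that the group contains an active predictor. Below it, no valid test has asymptotic power above its level. This yields matching conditions for reporting a set of active predictors under FDR or PFER control. To our knowledge, the role of common information in variable selection is new, and so is the exact boundary in the linear model.

The reason for (2) is spurious correlation (Fan, Shao, and Zhou 2018). Among roughly $p^s$ sets of irrelevant predictors, some will imitate any variable $U$ that carries less than $s\log p/n$ units of information per observation. If such a $U$ explains the association between $\mathbf X_J$ and $Y$, that explanation cannot be excluded. Asking how strong a confounder must be is familiar from sensitivity analysis (Cinelli and Hazlett 2020), and Kocaoglu et al. (2020) posed the question in terms of entropy. Here the admissible strength is fixed by $n$, $p$ and $s$.

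Section 2 describes the procedure. Section 3 gives the theory and examples, Section 4 evaluates the boundary, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Conditional Screening with Error Rate Control

### 2.1. FDR Control

Fix a sparsity bound $s<n$. We consider two settings. In both, the distribution of $\mathbf X$ is unrestricted.

**Setting I (categorical data).** All variables take values in $\{1,\ldots,q\}$. A *link* is a conditional probability function $f(y\mid u)$ with $u\in\{1,\ldots,q\}^m$ for some $0\le m\le s$. Let $\mathcal F$ be a class of links. A set $A$ with $|A|\le s$ is *explanatory* if $\Pr(Y=y\mid\mathbf X)=f(y\mid\mathbf X_A)$ for some $f\in\mathcal F$.

**Setting II (linear model).** A set $A$ with $|A|\le s$ is *explanatory* if $Y=\mathbf X_A^\top\boldsymbol\beta_A+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $\mathbf X$ and $\sigma>0$ is unknown.

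The *model* consists of all distributions that have an explanatory set. A procedure *controls* an error rate if it does so for every distribution in the model and every explanatory set $A$, with selections outside $A$ counted as false. Every explanatory set contains $\mathcal A$. The definition is therefore the usual one whenever $\mathcal A$ is itself explanatory. Our impossibility results also apply to every procedure that is valid over the model in the usual sense.

We first construct a family $\widehat{\mathcal C}$ of sets that the data do not rule out as explanatory.

In Setting I, let $\mathcal F_0$ be a finite set of links whose values are at least $1/n$. We require that each $f\in\mathcal F$ has an approximation $f_0\in\mathcal F_0$ with $\max_u\sum_y|f(y\mid u)-f_0(y\mid u)|\le n^{-1/2}$. A *candidate on $A$* is a function $g(y\mid\mathbf x)=f_0(y\mid\mathbf x_A)$ with $f_0\in\mathcal F_0$. Its residual in the direction $h$ is

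$$\Delta(g,h)=\frac1n\sum_{i=1}^n\Big\{h(\mathbf X_i,Y_i)-\sum_y g(y\mid\mathbf X_i)\,h(\mathbf X_i,y)\Big\}.$$

Fix an integer $r\ge1$, and let $\mathcal H$ consist of the indicators $\mathbb I(\mathbf x_B=b,\ y=y_0)$ with $|B|=r$. A set $A$ with $|A|\le s$ belongs to $\widehat{\mathcal C}$ if some candidate $g$ on $A$ satisfies

$$\max_{h\in\mathcal H}|\Delta(g,h)|\le a_1,\qquad|\Delta(g,\log g)|\le a_2,\tag{3}$$

where $a_1=2\{\log(4n^2p^rq^{r+1})/n\}^{1/2}$ and $a_2=2\log n\,\{\log(4n^2)/n\}^{1/2}$.

In Setting II, identify each variable with its vector of observations. Let $H_A$ be the projection on the span of the predictors in $A$. A set $A$ with $|A|\le s$ belongs to $\widehat{\mathcal C}$ if

$$|X_j^\top(I-H_A)Y|\le a_3\,\|X_j\|_2\,\|(I-H_A)Y\|_2\quad\text{for all }j,\tag{4}$$

where $a_3=\{2\log(2pn^2)/(n-s)\}^{1/2}$.

For any set $\mathcal R$ of predictors, define

$$\overline V(\mathcal R)=\max_{A\in\widehat{\mathcal C}}|\mathcal R\setminus A|,$$

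with $\overline V(\mathcal R)=|\mathcal R|$ if $\widehat{\mathcal C}$ is empty. For a level $\alpha\in(n^{-2},1)$, our threshold is

$$L=\min\Big\{t\in\{\widehat\omega_1,\ldots,\widehat\omega_p\}:\ \overline V\{\mathcal S(t)\}\le(\alpha-n^{-2})\,|\mathcal S(t)|\Big\},\tag{5}$$

with $\min\emptyset=\infty$. Confidence sets of models appear in Ferrari and Yang (2015). Inverting tests to bound false discoveries simultaneously follows Genovese and Wasserman (2006) and Goeman and Solari (2011). Our contribution is to show that the simple checks (3) and (4) reach the information limit.

### 2.2. Per Family Error Rate Control

For a target $k_0$ on the expected number of false discoveries, use

$$L'=\min\big\{t\in\{\widehat\omega_1,\ldots,\widehat\omega_p\}:\ \overline V\{\mathcal S(t)\}\le k_0\big\}.\tag{6}$$

When no false discovery is tolerated, no ranking is needed. One reports the intersection $\widehat{\mathcal A}$ of all members of $\widehat{\mathcal C}$, taken to be empty if $\widehat{\mathcal C}$ is empty.

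### 2.3. A Threshold for Any Screening Method

The utilities may be marginal, iterative or designed for interactions. They may be computed from the same observations as $\widehat{\mathcal C}$.

**Algorithm 1.**

- *Step 1:* Compute $\widehat\omega_1,\ldots,\widehat\omega_p$ by any method.
- *Step 2:* Form $\widehat{\mathcal C}$ by (3) or (4).
- *Step 3:* Report $\mathcal S(L)$ for FDR control or $\mathcal S(L')$ for PFER control.

Step 2 searches over all sets of at most $s$ predictors. The algorithm is thus a statistical benchmark and is not practical for large $s$.

## 3. Theoretical Results

### 3.1. General Settings

Validity needs no condition beyond membership in the model.

**Proposition 1.** In either setting, every explanatory set belongs to $\widehat{\mathcal C}$ with probability at least $1-n^{-2}$. Consequently, $\mathcal S(L)$ has FDR at most $\alpha$, $\mathcal S(L')$ has PFER at most $k_0+1/n$, and $\widehat{\mathcal A}$ contains a false discovery with probability at most $n^{-2}$.

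To describe power, let $Q$ be the distribution of a pair $(X,Y)$. Its common information is

$$W(Q)=\inf\{I(U;X,Y):\ X\text{ and }Y\text{ are independent given }U\},$$

where $I$ is mutual information with natural logarithms. On a finite alphabet,

$$W(Q)=\inf\Big\{\sum_u w_uD(R_u\|Q):\ Q=\sum_u w_uR_u\Big\}.\tag{7}$$

Here $D$ is the Kullback–Leibler divergence, the $w_u$ are probability weights, and each $R_u$ is a product distribution. One always has $W(Q)\ge I(X;Y)$ (Wyner 1975).

For $J\subseteq\mathcal A$, let $C(J)$ be the expected common information of the conditional distribution of $(\mathbf X_J,Y)$ given $\mathbf X_{-J}$. In particular, $C(\emptyset)=0$. For jointly Gaussian variables, the formula of Xu, Liu, and Chen (2016) gives

$$C(J)=\frac12\log\frac{1+\rho_J}{1-\rho_J},\qquad\rho_J^2=1-\frac{\operatorname{var}(Y\mid\mathbf X)}{\operatorname{var}(Y\mid\mathbf X_{-J})},\tag{8}$$

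with $\rho_J\ge0$. Our proofs use only (7) and (8), which may be taken as definitions.

Write

$$\kappa_n=\frac{s\log p}{n},\qquad\lambda_n=\sqrt{\frac{\log p}{n}}.$$

A *step link with $M$ units* is any link that depends on $u$ only through $M$ indicators $\mathbb I(b^\top u\le c)$, where each $b$ has integer entries of magnitude at most $n^2$. The true distribution $P$ may change with $n$.

**Condition 1 (The size of the model).** We have $\log p\ge(\log n)^3$, $\kappa_n=O(1)$ and $\lambda_n=o(\kappa_n)$. In Setting I, $q$ and $r$ are fixed, $\log|\mathcal F_0|=o(s\log p)$, and $\mathcal F$ contains all step links with $3q^{r+1}$ units.

**Condition 2 (The true distribution).** The set $\mathcal A$ is explanatory. There is a set $\mathcal N\supseteq\mathcal A$ such that $\mathbf X_{\mathcal A}$ and $\mathbf X_{-\mathcal N}$ are independent given $\mathbf X_{\mathcal N\setminus\mathcal A}$. For a constant $c_0>0$:

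(i) in Setting I, $|\mathcal N|\le r$ and every value of $(\mathbf X_{\mathcal N},Y)$ has probability at least $c_0$;

(ii) in Setting II, $\mathbf X\sim N(0,\boldsymbol\Sigma)$, the matrix $\boldsymbol\Sigma$ has unit diagonal and eigenvalues in $[c_0,1/c_0]$, and $|\mathcal N|=o(s^2\log p/n)$.

**Condition 3 (Nearly independent predictors; Setting I only).** There are a fixed nondegenerate distribution $\nu$ and a set $\Pi$ of $p^{1-o(1)}$ indices outside $\mathcal N$ with the following property. For every $T\subseteq\Pi$ with $|T|\le2s$, the conditional probability function of $\mathbf X_T$ given $\mathbf X_{\mathcal N}$ lies within a factor $1\pm n^{-3}$ of the product $\nu^{T}$.

**Remark 1.** Step links with a fixed number of units admit a set $\mathcal F_0$ with $\log|\mathcal F_0|=O(s\log n)$. So do sparse multinomial logistic models with polynomially bounded coefficients. Single-index models with a bounded index and an unknown, uniformly Lipschitz link add $O(\sqrt n)$. Condition 1 allows the union of these classes, and the boundary is the same for every class that it allows. The requirement $\lambda_n=o(\kappa_n)$ means $s\gg\sqrt{n/\log p}$. Conditions 2 and 3 describe only the distribution at which power is evaluated. In Setting II, the analog of Condition 3 follows from the eigenvalue bound.

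The next two theorems are our main results.

**Theorem 1.** Suppose Conditions 1–2 hold, and fix $\delta>0$. With probability tending to one, every $A\in\widehat{\mathcal C}$ intersects every $J\subseteq\mathcal A$ for which $C(J)\ge(1+\delta)\kappa_n$.

**Theorem 2.** Suppose Conditions 1–3 hold, and fix $\delta\in(0,1)$. Let $J\subseteq\mathcal A$ be nonempty with $C(J)\le(1-\delta)\kappa_n$. There is a finite family $\{P_T\}$ in the model, each member having an explanatory set disjoint from $J$, such that

$$\operatorname{TV}\big(P^{n},\ \operatorname{ave}_T P_T^{n}\big)=O(1/n).$$

Here TV is total variation distance and $\operatorname{ave}$ is the uniform average. In Setting II, every $P_T$ is a centered Gaussian distribution.

The boundary depends on the sparsity $s$ for which validity is claimed, even though the true regression is much sparser. For a single predictor, the theorems give the following dichotomy.

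**Corollary 1.** Suppose Conditions 1–3 hold. With probability tending to one, $\widehat{\mathcal A}$ contains every $j\in\mathcal A$ with $C(\{j\})\ge(1+\delta)\kappa_n$. If $j\in\mathcal A$ and $C(\{j\})\le(1-\delta)\kappa_n$, then every test of the hypothesis that $j$ is inactive, with level $\alpha$ over the model, has power at most $\alpha+O(1/n)$. This holds even if $j$ is specified in advance.

FDR control can do more, because it is harder to explain away many predictors together than one at a time. For $\mathcal R\subseteq\mathcal A$, put

$$v_\pm(\mathcal R)=\max\{|J|:\ J\subseteq\mathcal R,\ C(J)\le(1\pm\delta)\kappa_n\}.$$

**Corollary 2.** Suppose Conditions 1–3 hold, and let $\mathcal R\subseteq\mathcal A$ be nonempty.

(i) With probability tending to one, $\overline V(\mathcal R)\le v_+(\mathcal R)$. Suppose also that the utilities rank $\mathcal R$ strictly first with probability tending to one. Then $\Pr\{\mathcal S(L)\supseteq\mathcal R\}\to1$ if $v_+(\mathcal R)\le(\alpha-n^{-2})|\mathcal R|$, and $\Pr\{\mathcal S(L')\supseteq\mathcal R\}\to1$ if $v_+(\mathcal R)\le k_0$.

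(ii) Let $\widehat{\mathcal S}$ be any procedure, possibly randomized, and suppose $v_-(\mathcal R)\ge1$. If $\widehat{\mathcal S}$ controls the FDR at $\alpha$, then

$$\Pr(\widehat{\mathcal S}=\mathcal R)\le\{\alpha+O(1/n)\}\,|\mathcal R|/v_-(\mathcal R).$$

If it controls the PFER at $k_0$, then $\Pr(\widehat{\mathcal S}\supseteq\mathcal R)\le k_0/v_-(\mathcal R)+O(1/n)$.

(iii) If $\liminf v_-(\mathcal A)/|\mathcal A|>\alpha/(1-\alpha)$, no procedure that controls the FDR at $\alpha$ has the sure screening property $\Pr(\widehat{\mathcal S}\supseteq\mathcal A)\to1$.

The barrier comes from not knowing the distribution of the predictors.

**Proposition 2.** In Setting I, suppose Conditions 1–2 hold and the distribution of $\mathbf X$ is known. There is a procedure that selects an inactive predictor with probability at most $n^{-2}$, whatever the link. It selects $j\in\mathcal A$ with probability tending to one whenever $C(\{j\})/\lambda_n\to\infty$.

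Thus, in the range $\lambda_n\ll C(\{j\})\le(1-\delta)\kappa_n$, a model-X method succeeds. By Corollary 1, no test that estimates the predictor distribution from the same sample can match it while remaining valid over the model.

### 3.2. Examples

**Example 3.1 (Linear regression).** Let $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. By (8), the boundary is $\rho_J=\tanh\kappa_n$, or equivalently

$$\{\boldsymbol\beta_J^\top(\boldsymbol\Omega_{JJ})^{-1}\boldsymbol\beta_J\}^{1/2}=\sigma\sinh(s\log p/n).$$

For one coefficient and $\kappa_n\to0$, this becomes $|\beta_j|\sim\sigma\,\Omega_{jj}^{1/2}\,s\log p/n$. The order agrees with Cai and Guo (2017). It is linear in $s\log p/n$ because common information is linear in a small correlation. Condition 2 covers the design $\Sigma_{jl}=\varrho^{|j-l|}$ with fixed $|\varrho|<1$, provided $|\mathcal A|=o(s^2\log p/n)$.

**Example 3.2 (A pure interaction).** Let the predictors be independent uniform signs. Let $Y=X_1\cdots X_k\,\epsilon$, where $2\le k\le r$ and $\epsilon$ is an independent sign whose mean $\rho>0$ is bounded away from one. Every predictor is marginally independent of $Y$. For $j\le k$, the pair $(X_j,Y)$ is doubly symmetric given $\mathbf X_{-j}$. Wyner's formula gives

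$$C(\{j\})=\log2+h_2\Big(\frac{1-\rho}{2}\Big)-2h_2\Big(\frac{1-\sqrt\rho}{2}\Big),\tag{9}$$

where $h_2$ is the binary entropy. Corollary 1 gives the boundary for discovering each member of the interaction.

**Example 3.3 (Linked markers).** Let $X_1,\ldots,X_p$ be a stationary Markov chain with a fixed positive transition matrix. Let $Y$ depend on at most $r/3$ markers through any link that is bounded away from zero. Condition 2 holds with $\mathcal N$ consisting of the active markers and their immediate neighbors. By geometric mixing, Condition 3 holds for markers at distance at least $(\log n)^2$ from one another and from $\mathcal N$. Each $C(J)$ is then an average of the finite-dimensional minima in (7).

## 4. Numerical Illustration

Table 1 evaluates (8) and (9), together with the conditional mutual information $I$. The entries come from the formulas, and no simulation is involved.

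**Table 1.** Conditional mutual information and common information of one predictor.

| $\rho$ | Gaussian $I$ | Gaussian $C$ | Binary $I$ | Binary $C$ |
|---|---|---|---|---|
| 0.1 | 0.005 | 0.100 | 0.005 | 0.097 |
| 0.3 | 0.047 | 0.310 | 0.046 | 0.271 |
| 0.5 | 0.144 | 0.549 | 0.131 | 0.422 |

The critical sample size is asymptotically $s\log p/C$. One might instead compare the likelihood gain $nI$ with the cost $s\log p$ of searching over models. At $\rho=0.1$, that comparison overstates the required sample size about twentyfold.

## 5. Concluding Remarks

We have found the exact first-order limit of conditional discovery with an unknown predictor distribution, for categorical regression and Gaussian linear models under Conditions 1–3. In both cases the limit is set by common information. It is attained by a threshold that can be attached to any screening statistic.

Several questions remain open. We make no claim that the boundary can be reached in polynomial time. The categorical result allows only a bounded number of truly active predictors and neighbors. We do not treat $p$ polynomial in $n$, continuous non-Gaussian distributions, or active predictors that depend directly on many others. It would also be useful to know how unlabeled observations move the boundary toward the one in Proposition 2.

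## Appendix: Proofs

Condition 1 implies $s=o(n)$ and $1/s=\lambda_n^2/\kappa_n=o(\kappa_n)$. It also implies that $a_1$, $a_2$ and $a_3$ are $O(\lambda_n)$. Condition 2 then gives $|\mathcal N|=o(s)$.

We begin with two lemmas. The first uses the convex-hull description of common information (Witsenhausen 1976). Below, $H(f)$ is the entropy of $f$.

**Lemma A.1.** Let $Q(x,y)$ be a probability function on a product set with $d$ cells, each of probability at least $c_0$.

(i) The infimum in (7) is attained with at most $d+1$ components.

(ii) There is a function $\phi$ with $|\phi|\le c_0^{-1}\log(1/c_0)$ such that $\sum Q\phi=W(Q)$ and $\sum R\phi\le D(R\|Q)$ for every product distribution $R$.

(iii) Put $\psi=\phi+\log Q$. For every probability function $f(y)$, the numbers

$$\pi_f(x)=\exp\Big\{\sum_y f(y)\psi(x,y)+H(f)\Big\}$$

satisfy $\sum_x\pi_f(x)\le1$.

*Proof.* The set $\mathcal K=\{(R,D(R\|Q)):R\text{ is a product}\}$ is compact and lies in an affine space of dimension $d$. Its convex hull is compact, so Carathéodory's theorem gives (i).

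Define $\Gamma(Q')=\min\{t:(Q',t)\in\operatorname{conv}\mathcal K\}$. This function is convex, and $\Gamma(Q)=W(Q)$. It is finite on the whole simplex because point masses are products. Since $Q$ is in the relative interior, $\Gamma$ has a supporting affine function at $Q$. On the simplex this function has the form $Q'\mapsto\sum Q'\phi$, which gives the two relations in (ii). Point masses show that $\phi\le\log(1/c_0)$. Together with $\sum Q\phi\ge0$, this gives the lower bound on $\phi$.

For (iii), let $z=\sum_x\pi_f(x)$, $\pi=\pi_f/z$ and $R=\pi\otimes f$. Then

$$0\ge\sum R\phi-D(R\|Q)=\sum R\psi+H(f)+H(\pi)=\sum_x\pi(x)\log\pi_f(x)+H(\pi)=\log z.\qquad\square$$

The second lemma is a version of the soft covering lemma of Wyner (1975). Versions for a fixed number of codebooks are known (Steinberg 1998). We need the number of codebooks to grow.

**Lemma A.2.** Let $m\le n$ and $\log N/\log n\to\infty$. Under $P^\circ$, let $mN$ iid variables be independent of $Z$, and arrange them in $m$ blocks of size $N$. Let $T$ range over the $N^m$ ways to pick one variable from each block. Let $\ell\ge0$ satisfy $\mathbb E^\circ\{\ell(\mathbf X_T,Z)\mid Z\}=1$. For a set $B$ of blocks, let $\ell_B$ be the conditional expectation of $\ell(\mathbf X_T,Z)$ given $Z$ and the variables picked in $B$. Suppose that, for fixed $\theta,\eta>0$ and all $B$,

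$$n\log\mathbb E^\circ\ell_B^{1+\theta}\le\theta(1-2\eta)|B|\log N.\tag{A.1}$$

For $n$ independent observations, put $\Lambda_T=\prod_i\ell(\mathbf X_{Ti},Z_i)$. Then there are variables $0\le\widetilde\Lambda_T\le\Lambda_T$, depending only on the observations of $(\mathbf X_T,Z)$, such that

$$\mathbb E^\circ\widetilde\Lambda_T\ge1-O(n^{-2}),\qquad\operatorname{ave}_{T,T'}\mathbb E^\circ\widetilde\Lambda_T\widetilde\Lambda_{T'}\le1+O(n^{-2}).\tag{A.2}$$

*Proof.* Let $\Lambda_{T,B}$ be the product of $\ell_B$ over the observations, so that $\Lambda_{T,\emptyset}=1$. Set $\widetilde\Lambda_T=\Lambda_T$ if $\Lambda_{T,B}\le N^{(1-\eta)|B|}$ for every $B$, and $\widetilde\Lambda_T=0$ otherwise. By conditioning and (A.1),

$$1-\mathbb E^\circ\widetilde\Lambda_T\le\sum_{B\ne\emptyset}N^{-\theta(1-\eta)|B|}\,\mathbb E^\circ\Lambda_{T,B}^{1+\theta}\le(1+N^{-\theta\eta})^m-1.$$

Suppose $T$ and $T'$ agree exactly on $B$. Given the observations of $Z$ and of the shared variables, $\Lambda_T$ and $\Lambda_{T'}$ are independent with common mean $\Lambda_{T,B}$. Hence

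$$\mathbb E^\circ\widetilde\Lambda_T\widetilde\Lambda_{T'}\le\mathbb E^\circ\big[\Lambda_{T,B}^2\,\mathbb I\{\Lambda_{T,B}\le N^{(1-\eta)|B|}\}\big]\le N^{(1-\eta)|B|}.$$

The fraction of such pairs is at most $N^{-|B|}$, so the average is at most $(1+N^{-\eta})^m$. Both error terms are $O(n^{-2})$ because $\log N/\log n\to\infty$. $\square$

**Proof of Proposition 1.** Let $A$ be explanatory. In Setting I, let $g^*$ be the true conditional probability function, and let $g$ be the candidate on $A$ that approximates it. Suppose $h$ takes values in $[0,b]$ or in $[-b,0]$. Then $|\Delta(g,h)-\Delta(g^*,h)|\le bn^{-1/2}$. Given the predictors, Hoeffding's inequality yields

$$\Pr\big\{|\Delta(g^*,h)|>b\sqrt{x/(2n)}\big\}\le2e^{-x}.$$

For each $h\in\mathcal H$, take $b=1$ and $x=\log(4n^2p^rq^{r+1})$. For $h=\log g$, take $b=\log n$ and $x=\log(4n^2)$. We have $|\mathcal H|\le p^rq^{r+1}$, and $1+\sqrt{x/2}\le2\sqrt x$ for $x\ge1$. Hence (3) fails with probability at most $n^{-2}$.

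In Setting II, given the predictors, the direction of $(I-H_A)Y$ is uniform in a subspace of dimension at least $n-s$. The spherical cap bound shows that each inequality in (4) fails with probability at most $2\exp\{-(n-s)a_3^2/2\}=1/(pn^2)$.

When $A\in\widehat{\mathcal C}$, we have $|\mathcal R\setminus A|\le\overline V(\mathcal R)$ for all $\mathcal R$, and $\widehat{\mathcal A}\subseteq A$. This proves the claims for $\mathcal S(L)$ and $\widehat{\mathcal A}$. Finally, $|\mathcal S(L')|\le k_0+s$ always holds, so its PFER is at most $k_0+s/n^2$. $\square$

**Notation for the theorems.** Fix a nonempty $J\subseteq\mathcal A$.

In Setting I, Condition 2 implies that the conditional distribution of $(\mathbf X_J,Y)$ given $\mathbf X_{-J}$ depends only on $a=\mathbf X_{\mathcal N\setminus J}$. Call it $Q_a$. Its cells have probability at least $c_0$, and $C(J)=\mathbb E\,W(Q_a)$.

In Setting II, $\mu=\mathbb E(Y\mid\mathbf X_{-J})$ is linear in $\mathbf X_{\mathcal N\setminus J}$. With $\rho=\rho_J$ and $\sigma_J^2=\operatorname{var}(Y\mid\mathbf X_{-J})$, put

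$$\zeta=\frac{Y-\mu}{\sigma_J},\qquad\xi=\frac{\mathbf X^\top\boldsymbol\beta-\mu}{\rho\,\sigma_J},\qquad G=\frac{\xi+\zeta}{\sqrt{2(1+\rho)}}.$$

The pair $(\xi,\zeta)$ is standard bivariate normal with correlation $\rho$ and is independent of $\mathbf X_{-J}$. Also, $\rho^2\sigma_J^2\ge c_0\|\boldsymbol\beta_J\|_2^2$.

**Proof of Theorem 1.**

*Setting I.* Apply Lemma A.1 to each $Q_a$. Regard the resulting $\phi$ and $\psi$ as bounded functions of $(\mathbf X_{\mathcal N},Y)$, and write $\pi_{a,f}$ for the function in part (iii).

Let $g$ be a candidate on a set disjoint from $J$. Then $g_i=g(\cdot\mid\mathbf X_i)$ depends only on $\mathbf X_{-J,i}$. With $a(i)=\mathbf X_{\mathcal N\setminus J,i}$, define

$$E_i=\frac{\pi_{a(i),g_i}(\mathbf X_{Ji})\,g_i(Y_i)}{Q_{a(i)}(\mathbf X_{Ji},Y_i)}.$$

These variables are independent, and $\mathbb E(E_i\mid\mathbf X_{-J,i})\le1$ by Lemma A.1(iii). The number of pairs $(J,g)$ is at most $2^r(p+1)^s|\mathcal F_0|=\exp[\{1+o(1)\}n\kappa_n]$. Apply Markov's inequality to $\prod_iE_i$ and take a union bound. With probability tending to one,

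$$\frac1n\sum_i\log E_i\le(1+\delta/2)\kappa_n\quad\text{for all such pairs.}\tag{A.3}$$

Since $-\log Q_a=\phi-\psi$, we also have the identity

$$\frac1n\sum_i\log E_i=\frac1n\sum_i\phi(\mathbf X_{\mathcal Ni},Y_i)-\Delta(g,\psi)+\Delta(g,\log g).$$

The first term on the right does not involve $g$ and equals $C(J)+O_p(n^{-1/2})$. The function $\psi$ is a combination of $q^{r+1}$ members of $\mathcal H$ with bounded coefficients. If $g$ satisfies (3), the last two terms are therefore $O(\lambda_n)$.

Thus, if some member of $\widehat{\mathcal C}$ is disjoint from $J$, (A.3) gives $C(J)\le(1+\delta/2)\kappa_n+O_p(\lambda_n)$, with a remainder that is uniform in $g$ and $J$. The claim follows from $\lambda_n=o(\kappa_n)$.

*Setting II.* Use the inner product $\langle u,v\rangle=u^\top v/n$ and its norm. Put $b_n=|\mathcal N|^{1/2}\lambda_n=o(\kappa_n)$. By chi-square tail bounds and a union bound, the following hold with probability tending to one, for all nonempty $J\subseteq\mathcal A$ and all $j\in\mathcal N$:

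$$\langle\xi,\zeta\rangle=\rho+O(b_n),\qquad\|\xi+\zeta\|^2=2(1+\rho)+O(b_n),$$

$$\|X_j\|\le2,\qquad\|\mathbf X_J^\top\boldsymbol\beta_J+\epsilon\|=O(\sigma_J).$$

For each $A$ with $|A|\le s$ and $A\not\supseteq\mathcal A$, take $J=\mathcal A\setminus A$. Let $\mathcal L_A$ be the span of $\mu$ and the predictors in $A$. Let $F_A$ be the fraction of $\|G\|^2$ that is orthogonal to $\mathcal L_A$.

The space $\mathcal L_A$ is independent of $G$ and has dimension at most $2s$. Hence $F_A$ is stochastically at least a $\operatorname{Beta}(n/2-s,s)$ variable. Integrating the beta density gives $\Pr(F_A\le w)\le n^sw^{n/2-s}$. A union bound over at most $(p+1)^s$ sets shows that, with probability tending to one,

$$F_A\ge e^{-(2+\delta)\kappa_n}\quad\text{for all such }A.\tag{A.4}$$

By (8), $C$ is increasing in its argument. It therefore suffices to rule out any $A\in\widehat{\mathcal C}$ for which $J=\mathcal A\setminus A$ has $C(J)\ge(1+\delta)\kappa_n$. For such an $A$, put

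$$e=(I-H_A)Y/\sigma_J,\qquad u=\zeta-e=(H_AY-\mu)/\sigma_J\in\mathcal L_A.$$

We have $\|e\|\le\|\mathbf X_J^\top\boldsymbol\beta_J+\epsilon\|/\sigma_J=O(1)$. So (4) gives $\langle X_j,e\rangle=O(\lambda_n)$ for $j\in\mathcal N$.

Both $\xi$ and $\mathbf X_J^\top\boldsymbol\beta_J/\sigma_J$ are combinations of $\mathbf X_{\mathcal N}$ whose coefficient vectors have bounded Euclidean norm. Their inner products with $e$ are thus $O(b_n)$. Moreover, $e$ is orthogonal to the predictors in $A$, and $\mu=\mathbf X^\top\boldsymbol\beta-\rho\sigma_J\xi$. It follows that $\langle u,e\rangle=-\langle\mu,e\rangle/\sigma_J=O(b_n)$. Consequently,

$$\langle\xi+\zeta,u\rangle=\langle\xi,\zeta\rangle-\langle\xi,e\rangle+\langle e,u\rangle+\|u\|^2=\rho'+\|u\|^2,$$

where $\rho'=\rho+O(b_n)$.

Since $\rho\ge\tanh\kappa_n$, we have $\rho'>0$ for large $n$, which forces $u\ne0$. The right side is at least $2\sqrt{\rho'}\,\|u\|$. The projection of $\xi+\zeta$ on $\mathcal L_A$ therefore has squared norm at least $4\rho'$. Hence

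$$F_A\le\frac{1-\rho}{1+\rho}+O(b_n)\le e^{-(2+2\delta)\kappa_n}+o(\kappa_n).$$

As $\kappa_n$ is bounded, this contradicts (A.4) for large $n$. $\square$

**Proof of Theorem 2.** We hide a confounder in a random set of predictors, as Ren et al. (2015) and Cai and Guo (2017) did in Gaussian models. Our confounder is the variable that attains the common information.

*Step 1: Reduction.* In Setting I, take $\Pi$ from Condition 3. In Setting II, let $\nu=N(0,1)$. Each row of $\boldsymbol\Sigma$ has squared norm at most $c_0^{-2}$, so at most $n^{12}/c_0^2$ of its entries exceed $n^{-6}$ in magnitude. A greedy choice gives a set $\Pi$ of $p^{1-o(1)}$ indices outside $\mathcal N$ whose pairwise correlations are at most $n^{-6}$ in magnitude.

Let $m=2\lfloor(s-|\mathcal N|)/2\rfloor$ and $N=\lfloor|\Pi|/m\rfloor$, and form $m$ blocks of size $N$ in $\Pi$. Then $m\log N\sim n\kappa_n$. Let $Z=(\mathbf X_{\mathcal N},Y)$ in Setting I and $Z=G$ in Setting II. Under $P^\circ$, let $Z$ keep its distribution, and let the predictors in $\Pi$ be iid from $\nu$ and independent of $Z$.

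We construct $\ell\ge0$ with $\mathbb E^\circ(\ell\mid Z)=1$ and two further properties.

(a) The set $(\mathcal N\setminus J)\cup T$ is explanatory for $dP_T=\ell(\mathbf X_T,Z)\,dP/\mathbb E\,\ell(\mathbf X_T,Z)$.

(b) For a constant $K\ge1$, all $\theta\in(0,1)$ and all $B$,

$$\log\mathbb E^\circ\ell_B^{1+\theta}\le\theta(1+\theta)K^\theta\,\frac{|B|}{m}\,\{C(J)+o(\kappa_n)\}.$$

Since $C(J)\le(1-\delta)\kappa_n$, property (b) implies (A.1) for small fixed $\theta$ and $\eta$ and large $n$.

*Step 2: Construction in Setting I.* By Lemma A.1(i), take optimal decompositions $Q_a=\sum_u w_{a,u}R_{a,u}$ with positive weights and at most $d'=q^{|J|+1}+1$ components.

Let $V_1$ and $V_2$ be the sums of the first and second halves of $\mathbf X_T$, and put

$$V=\max(qmV_1+V_2,\ qmV_2+V_1).$$

The value of $V$ determines the unordered pair $\{V_1,V_2\}$. By the Kolmogorov–Rogozin inequality, a sum of $m/2$ iid variables from the fixed nondegenerate distribution $\nu$ has largest atom $O(m^{-1/2})$. The largest atom $\gamma$ of $V$ under $P^\circ$ is therefore $O(1/m)$.

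For each $a$, partition the line into consecutive intervals $I_{a,u}$ with

$$\widetilde w_{a,u}=P^\circ(V\in I_{a,u})\ge(1-d'\gamma)\,w_{a,u}.$$

This can be done from left to right, since each interval need exceed its target by at most $\gamma$. When $\mathbf X_{\mathcal N\setminus J}=a$ and $V\in I_{a,u}$, define

$$\ell=\frac{w_{a,u}}{\widetilde w_{a,u}}\cdot\frac{R_{a,u}(\mathbf X_J,Y)}{Q_a(\mathbf X_J,Y)}.$$

Then $\mathbb E^\circ(\ell\mid Z)=1$, and $\ell\le K=2/c_0$ for large $n$. Furthermore,

$$\mathbb E^\circ\ell\log\ell\le C(J)-\log(1-d'\gamma)=C(J)+o(\kappa_n).\tag{A.5}$$

Under $P_T$, the conditional distribution of $(\mathbf X_J,Y)$ given $\mathbf X_{-J}$ is the product $R_{a,u}$. The distribution of $Y$ given $\mathbf X$ thus depends only on $(a,u)$. At most $rq$ units determine $a$. There are at most $q^{r+1}$ interval endpoints in total, and two units decide whether $V$ exceeds a given endpoint. The link is therefore a step link with $3q^{r+1}$ units, which proves (a).

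For (b), put $D_B=\mathbb E^\circ\ell_B\log\ell_B$, and index the picked variables by their blocks. Under the distribution $\ell\,dP^\circ$,

$$D_B=-H(\mathbf X_B\mid Z)-\sum_{l\in B}\mathbb E\log\nu(X_l).$$

Shearer's inequality (Chung et al. 1986) says that if a list of sets covers each coordinate exactly $t$ times, the sum of their entropies is at least $t$ times the joint entropy. Now $\ell$ is invariant under permutations within each half and under exchange of the halves. This group is transitive, so each coordinate lies in a fraction $|B|/m$ of the images of $B$. Applying the inequality conditionally on $Z$ gives

$$D_B\le\frac{|B|}{m}\,\mathbb E^\circ\ell\log\ell.\tag{A.6}$$

For $0\le x\le K$,

$$x^{1+\theta}-1-(1+\theta)(x-1)\le\theta(1+\theta)K^\theta(x\log x-x+1).$$

Indeed, both sides and their first derivatives vanish at $x=1$, and their second derivatives are ordered. Taking $x=\ell_B$ gives $\mathbb E^\circ\ell_B^{1+\theta}\le1+\theta(1+\theta)K^\theta D_B$. With (A.5) and (A.6), this proves (b).

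*Step 3: Construction in Setting II.* Define $c\in(0,1)$ by

$$1-c^2=\frac{1-\rho}{1+\rho}=e^{-2C(J)},$$

and put $U=m^{-1/2}\sum_{l\in T}X_l$. Let $\ell$ be the ratio of the $N(cU,1-c^2)$ density to the $N(0,1)$ density, evaluated at $G$. Under $P^\circ$, $U$ is standard normal, so $\mathbb E^\circ(\ell\mid G)=1$.

Let $G'=(\zeta-\xi)/\sqrt{2(1-\rho)}$, and let $\xi^\perp$ be the residual of $\mathbf X_J$ after regression on $(\mathbf X_{-J},\xi)$. Under $P$, the variables $\mathbf X_{-J}$, $\xi^\perp$, $G$ and $G'$ are independent. Passing to $P_T$ changes only the conditional distribution of $G$, which becomes $N(cU,1-c^2)$. Hence $P_T$ is centered Gaussian, and

$$\operatorname{cov}_{P_T}(\xi,\zeta\mid\mathbf X_{-J})=\frac{1+\rho}{2}(1-c^2)-\frac{1-\rho}{2}=0.$$

So $Y$ and $\mathbf X_J$ are independent given $\mathbf X_{-J}$. The regression function is $\mu+\sigma_J\{(1+\rho)/2\}^{1/2}cU$, and the error variance is $\sigma_J^2(1-\rho)>0$. This proves (a).

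For nonempty $B$, $\ell_B$ is the likelihood ratio of a standard bivariate normal pair with correlation $c_B=c\sqrt{|B|/m}$ against an independent pair. Under the correlated distribution, its logarithm equals $-\frac12\log(1-c_B^2)+c_B(N_1^2-N_2^2)/2$, with $N_1,N_2$ independent standard normal. Therefore

$$\log\mathbb E^\circ\ell_B^{1+\theta}=-\frac\theta2\log(1-c_B^2)-\frac12\log(1-\theta^2c_B^2)\le\theta(1+\theta)\frac{|B|}{m}C(J).$$

The inequality uses $-\log(1-tx)\le-t\log(1-x)$ for $0\le t\le1$. This is (b) with $K=1$.

*Step 4: Passing from $P^\circ$ to $P$.* Lemma A.2 gives (A.2). Each expectation there involves only $Z$ and at most $2m$ predictors from $\Pi$.

In Setting I, Condition 3 shows that the sample densities of these variables under $P$ and $P^\circ$ have ratio $1+O(n^{-2})$. It also gives $(\mathbb E\ell)^n=1+O(n^{-2})$.

In Setting II, $\mathbb E\ell=1$. Multiply $\widetilde\Lambda_T$ by the indicator that $\sum_iX_{li}^2\le2n$ for every $l\in T$. This lowers its $P^\circ$-mean by at most $me^{-n/8}$, because $\mathbb E^\circ(\ell\mid\mathbf X_T)=1$. The covariance matrix of $\mathbf X_{T\cup T'}$ under $P$ is within $n^{-5}$ of the identity in operator norm, and $G$ is independent of these predictors. Where both indicators equal one, the ratio of sample densities is thus $1+O(n^{-3})$.

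In both settings, $\widetilde\Lambda=\operatorname{ave}_T\{\widetilde\Lambda_T/(\mathbb E\,\ell(\mathbf X_T,Z))^n\}$ therefore satisfies

$$\mathbb E\widetilde\Lambda\ge1-O(n^{-2}),\qquad\mathbb E\widetilde\Lambda^2\le1+O(n^{-2}).$$

It is at most the density $\overline\Lambda$ of $\operatorname{ave}_TP_T^n$ with respect to $P^n$. Hence

$$\operatorname{TV}=\mathbb E(1-\overline\Lambda)_+\le\{\mathbb E(1-\widetilde\Lambda)^2\}^{1/2}=O(1/n).\qquad\square$$

**Proof of Corollary 1.** The first claim is Theorem 1 for singletons. For the second, apply Theorem 2 with $J=\{j\}$. The test rejects with probability at most $\alpha$ under every $P_T$, and hence under their mixture. $\square$

**Proof of Corollary 2.** By Proposition 1, $\widehat{\mathcal C}$ is nonempty with probability tending to one. On the event in Theorem 1, every $A\in\widehat{\mathcal C}$ has $C(\mathcal R\setminus A)<(1+\delta)\kappa_n$. This bounds $\overline V(\mathcal R)$, and (i) follows from (5) and (6).

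For (ii), let $J$ attain $v_-(\mathcal R)$. Under every $P_T$, all selections in $J$ are false. FDR control and Theorem 2 give

$$\mathbb E\,\frac{|\widehat{\mathcal S}\cap J|}{|\widehat{\mathcal S}|\vee1}\le\alpha+O(1/n),\tag{A.7}$$

which implies the first bound. PFER control gives $P_T^n(\widehat{\mathcal S}\supseteq J)\le k_0/|J|$, which implies the second.

For (iii), let $J$ attain $v_-(\mathcal A)$, and suppose sure screening holds. FDR control at $P$ gives

$$\mathbb E\Big\{\frac{|\mathcal A|}{|\widehat{\mathcal S}|\vee1}\,\mathbb I(\widehat{\mathcal S}\supseteq\mathcal A)\Big\}\ge1-\alpha-o(1).$$

The left side of (A.7) is then at least $(1-\alpha)|J|/|\mathcal A|-o(1)$, a contradiction. $\square$

**Proof of Proposition 2.** Select $j$ if, for some $B\not\ni j$ with $|B|=r-1$ and some values $(b,x,y)$,

$$\Big|\frac1n\sum_i\mathbb I(\mathbf X_{Bi}=b,\ Y_i=y)\big\{\mathbb I(X_{ji}=x)-\Pr(X_j=x\mid\mathbf X_{-j,i})\big\}\Big|>a_1.$$

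For inactive $j$, the summands are centered given the observations of $(\mathbf X_{-j},Y)$. Hoeffding's inequality and a union bound over at most $p^rq^{r+1}$ statistics give the error bound.

For $j\in\mathcal A$, take $J=\{j\}$ and $B\supseteq\mathcal N\setminus\{j\}$. Let $R_a$ be the product of the marginals of $Q_a$. The average inside the absolute value has mean $\Pr(\mathbf X_B=b)\{Q_a(x,y)-R_a(x,y)\}$, where $a$ is determined by $b$. Its variance is at most $1/n$. By Lemma A.1(ii) and $D(R_a\|Q_a)\le\|Q_a-R_a\|_1/c_0$,

$$W(Q_a)\le D(R_a\|Q_a)+\|\phi\|_\infty\|Q_a-R_a\|_1=O(\|Q_a-R_a\|_1).$$

Some mean therefore has magnitude at least a constant multiple of $C(\{j\})$. This is of larger order than $a_1$, so Chebyshev's inequality completes the proof. $\square$
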